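# Exponentially Accurate Posteriors over Clonal Families, with Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Clone-informed Bayesian optimization (CloneBO) conditions a model of antibody families on laboratory measurements. It generates $M$ sequences and evaluates the likelihood at the model's prediction of the next one. Amin et al. state that the resulting approximate posterior converges in total variation, without a rate, when the fitness values of the measured sequences have variance bounded away from zero. We show that under this hypothesis the distance can tend to one. Capping the weights repairs the statement and gives a sharp rate of $1/M$. We then construct new weights by deleting sequences from the generated family. The new approximation converges whenever the true posterior exists, and it satisfies an explicit error bound that is exponentially small in $M$. Finally, for priors that give each measured sequence probability at least $\delta$, we show that the best error attainable with a context of $M+k$ sequences is $\exp(-\Theta(M\delta+\sqrt{\delta k(M+k)}))$, up to constant factors. Deletion therefore has the optimal order of exponent at the context length CloneBO uses.

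## 1 Introduction

A generative model of clonal families defines a prior over antibody fitness functions. To use it for design, one must condition this prior on measurements. The difficulty is that the likelihood depends on a latent clone, while the model supplies only the probabilities of finite lists of sequences.

Amin et al. [2] handle this in CloneBO by replacing the clone with the model's predictive distribution after $M$ generated sequences. Their convergence result [2, Props. 6.2 and D.2] says that the reweighted family approaches its true posterior in total variation. It assumes that the fitness values stay uniformly away from a singularity of the likelihood. It does not say how large $M$ must be, or whether the same model could be used more accurately.

This paper removes the assumption and finds the optimal rate. Section 2 discusses earlier work, and Section 3 sets up the problem. In Section 4 we show that the CloneBO approximation can diverge, and that for very regular priors it can converge as slowly as $1/M$. Any faster or more general guarantee therefore needs different weights. In Section 5 we construct such weights and state our main result, Theorem 5.1, which holds for every prior with a well-defined posterior. In Section 6 we determine the minimax exponent, up to constants, for every context length. Section 7 concludes, and the Appendix contains all proofs.

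## 2 Related work

CloneBO builds on the martingale posteriors of Fong, Holmes and Walker [6]. Rates are known for the convergence of predictive distributions [4] and for de Finetti's theorem [14]. Xu, Chen and Jiang [21] correct finite-horizon predictive resampling in a parametric model by adding a Gaussian tail. Closest to Section 4, Polson and Zantedeschi [15] bound the gap between plug-in and Bayesian run probabilities of a Bernoulli sequence by a multiple of the posterior variance. These results do not give a total variation rate for a family reweighted by a singular likelihood, and we know of no earlier rate for the problem in [2].

Computing posterior moments from ratios of marginal probabilities goes back to Robbins [16]; see [3] for generalizations. Our deletion identity is the multiple-deletion form of the usual leave-one-out formula [7]. Kang, Polyanskiy and Teh [10] combine Robbins-type formulas with polynomial approximation to estimate posterior expectations of smooth functions. They study sampling error in Poisson and normal mixtures, whereas our marginals are exact and our limitation is their length.

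Local polynomial approximation and lower bounds by moment matching come from functional estimation [8, 12, 19]. In particular, Wu and Yang [20] obtain a lower bound from the best approximation of $1/x$. Identification limits for binomial mixtures with few trials are studied in [11, 13]. Our lower bound combines moment matching with Shamir's secret sharing [17], which forces a procedure to spend most of its context on sequences other than the measured ones.

## 3 Background

We identify a clone with its distribution $P$ on the countably infinite set of sequences. Let $\Pi$ be the prior on $P$ given the starting sequence $X_0$. Given $P$, the members of a family $X=X_{1:M}$ are i.i.d., so the model assigns a list $x$ the probability
$$p(x)=E\prod_i P(x_i).$$
Here $E$ is expectation under the prior, and $E_P$ will denote expectation given $P$. As in the convergence result of [2], the model probabilities are exact.

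Distinct sequences $\hat X_1,\dots,\hat X_N$, with $N\ge2$, have measurements $Y_{1:N}$ with noise level $\sigma$. Put $\theta_n=P(\hat X_n)$ and $\theta_{\min}=\min_n\theta_n$. The fitness values are $F_n=\log\theta_n$. Let $H$ be the orthogonal projection that subtracts a vector's mean, let $|\cdot|$ be the Euclidean norm, and set
$$u=u(\theta)=H\log\theta,\qquad y=HY_{1:N}/\sigma,\qquad \lambda=1+|y|^2 .$$
Up to a constant factor, the marginal likelihood of [2, Prop. 6.1] is $L(\theta)=\mathcal L(u(\theta))$, where
$$\mathcal L(u)=\int_0^\infty e^{t\,u\cdot y-t^2\,u\cdot u/2}\,dt=\frac1{|u|}\,\psi\Big(\frac{u\cdot y}{|u|}\Big),\qquad \psi(R)=\sqrt{2\pi}\,e^{R^2/2}\Phi(R),$$
and $\Phi$ is the standard normal distribution function. We set $L=0$ if some $\theta_n=0$.

The posterior $\pi(dP)=L(\theta)\Pi(dP)/Z$ exists exactly when $Z=EL(\theta)$ lies in $(0,\infty)$. Our target is the posterior law of the family,
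$$\pi_M(x)=p(x)W(x)/Z,\qquad W(x)=E[L(\theta)\mid X=x].$$
CloneBO uses instead
$$\tilde p_M(x)\propto p(x)L(m(x)),\qquad m_n(x)=p(\hat X_n\mid x)=E[\theta_n\mid X=x].$$
Since $|u|^2=N\operatorname{Var}(F_{1:N})$, the variance hypothesis of [2] says that $|u|\ge\epsilon$ almost surely for some $\epsilon>0$. The other hypotheses there are that clones are identifiable and that $p(X_0,\hat X_{1:N})>0$. Both hold in all our examples.

## 4 The limits of evaluating the likelihood at the predictive

### 4.1 The approximate posterior can diverge

The argument in [2] uses the variance hypothesis to bound $L(m)$. However, $m$ is an average of values of $\theta$, and the set $\{|u|\ge\epsilon\}$ is not convex. The conclusion can in fact fail.

**Proposition 4.1.** *(Proof in App. A.2.) There is a prior on three clones, with $N=2$, $\theta_{\min}\ge1/10$ and $|u|=(\log 2)/\sqrt2$, such that for all $Y_{1:2}$ and $\sigma$, every $\tilde p_M$ is well defined and*
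$$\|\tilde p_M-\pi_M\|_{\rm TV}\to1.$$

This concerns the likelihood stated in [2, Prop. 6.1]. It does not affect the variant with a proper prior on the intercept, which is mentioned there in a footnote.

### 4.2 Capping gives the rate $1/M$

When $|u|\ge\epsilon$ we have $L(\theta)\le B:=\psi(|y|)/\epsilon$. This suggests the capped approximation
$$\bar p_M(x)\propto p(x)\min\{L(m(x)),B\}.$$

**Proposition 4.2.** *(Proof in App. A.3.) If $\theta_{\min}>0$ and $|u|\ge\epsilon$ almost surely, then*
$$\|\bar p_M-\pi_M\|_{\rm TV}\le\frac{C}{Z}\,E\frac1{1+M\theta_{\min}},$$
*where $C$ depends only on $N,y,\epsilon$. Moreover, there is a prior with $N=2$, $\theta_{\min}\ge1/8$ and $|u|\ge\epsilon=1/4$ for which $\bar p_M=\tilde p_M$ for all $M$ and*
$$\liminf_{M\to\infty} M\,\|\tilde p_M-\pi_M\|_{\rm TV}>0.$$

## 5 An exponentially accurate posterior from deleting sequences

### 5.1 Building the weights

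Let $K_n$ count the copies of $\hat X_n$ in a family $x$. For a multi-index $\alpha$ with $\alpha_n<K_n$ for all $n$, let $x\setminus\alpha$ be the family with $\alpha_n$ copies of each $\hat X_n$ removed. The formula for $p$ gives
$$E[\theta^{-\alpha}\mid X=x]=\frac{p(x\setminus\alpha)}{p(x)}.\tag{1}$$
Thus shorter families supply many posterior moments of $1/\theta$, and we can expand $L$ in these reciprocals.

Put $\kappa=\min_nK_n$. If $\kappa\ge1$, put $\hat u=H\log K$ and $\hat v=\min\{1,|\hat u|\}$. If $\kappa=0$, put $\hat v=0$. Define a radius and an order by
$$\rho=\frac{\hat v}{24\lambda},\qquad r=\begin{cases}\lfloor\kappa\rho^2/128\rfloor&\text{if this integer is at least }N,\\0&\text{otherwise.}\end{cases}$$

If $r=0$, set $T_K=0$. Otherwise consider
$$G(\xi)=\mathcal L\big(\hat u-H\log(1+\xi)\big).$$
At $\xi_n=K_n/(M\theta_n)-1$ this function equals $L(\theta)$. Make the same substitution in its Taylor series at $0$, keeping the terms of total degree below $r$. The result has the form
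$$T_K(\theta)=\sum_{\alpha_1+\dots+\alpha_N<r}c_\alpha(K)\,\theta^{-\alpha},$$
with coefficients that do not depend on the prior. We define the *deletion posterior* by
$$q_M(x)\propto\Big(\sum_\alpha c_\alpha(K)\,p(x\setminus\alpha)\Big)_+ .$$
If the right side vanishes identically, we set $q_M=p$. Since $r\le\kappa$, identity (1) shows that the sum equals $p(x)\,E[T_K(\theta)\mid X=x]$.

### 5.2 Convergence for every prior

The accuracy is governed by
$$\gamma=\theta_{\min}\min\{1,|u|^2\}.$$

**Theorem 5.1.** *(Proof in App. A.4.) For every prior with $0<Z<\infty$ and every $M\ge1$,*
$$\|q_M-\pi_M\|_{\rm TV}\le7\,E_\pi\min\Big\{1,\ \exp\Big(2N-\frac{M\gamma}{2^{18}\lambda^2}\Big)\Big\}.$$
*In particular, $\|q_M-\pi_M\|_{\rm TV}\to0$ whenever the true posterior exists.*

Neither the construction nor the theorem needs a lower bound on the variance. The expectation is taken under the posterior, and there is no factor $1/Z$.

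If $\gamma\ge\gamma_0>0$ almost surely, the error is at most $\eta$ as soon as
$$M\ge2^{18}\lambda^2\gamma_0^{-1}\big(2N+\log(7/\eta)\big).$$
So $q_M$ converges exponentially for both examples in Section 4. If we know only that $\pi(\gamma\le t)=O(t^a)$ as $t\to0$, the error is $O(M^{-a})$, however large $a>0$ is.

Two variants are checked at the end of App. A.4. First, replacing $r$ by $\min\{r,r_0\}$ limits each weight to $\binom{N+r_0-1}{N}$ model evaluations, and adds at most $7(4/3)^Ne^{-r_0}$ to the bound. Second, if a sequence may be measured up to $J$ times, the theorem holds with $\kappa$ and $\gamma$ divided by $J$.

## 6 The best accuracy at a given context length

A *procedure with context $M+k$* is any map from the law of $X_{1:M+k}$ to a distribution on families of size $M$. It may use unlimited computation and query every list of at most $M+k$ sequences. The deletion posterior has $k=0$, and CloneBO has $k=1$.

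Fix $N$, $y$ and $0<\epsilon\le1$. Let $\mathcal P_\delta$ be the set of priors under which $\theta_{\min}\ge\delta$ and $|u|\ge\epsilon$ almost surely, and $|u|\le2$ with probability at least $1/2$. The last condition serves only to keep $Z$ bounded below. Let $\mathcal E(M,k,\delta)$ be the infimum, over procedures with context $M+k$, of the worst total variation error over $\mathcal P_\delta$.

**Theorem 6.1.** *(Proof in Apps. A.5 and A.6.) There are $c,C>0$, depending only on $N,y,\epsilon$, such that for all $M\ge1$, $k\ge0$ and $0<\delta\le1/(64N)$,*
$$\frac1{120}\,e^{-160\sqrt N\,\Lambda}\le\mathcal E(M,k,\delta)\le Ce^{-c\Lambda},\qquad\text{where }\Lambda=M\delta+\sqrt{\delta k(M+k)}.$$

For $k\le1$ we have $M\delta\le\Lambda\le2M\delta+1$. Hence the dependence of the exponent in Theorem 5.1 on $M$ and $\theta_{\min}$ is optimal among all procedures with CloneBO's context. Extra context changes the order of the exponent only when $k$ is much larger than $M\delta$. For $k\ge M$ the exponent has order $k\sqrt\delta$.

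## 7 Conclusion

An exchangeable model contains enough information to approximate the CloneBO posterior with exponential accuracy, using no more context than CloneBO does. The deletion posterior extracts this information, and it converges whenever the target is defined.

These results concern exact models. A trained model is only approximately exchangeable, and the signed sum defining $q_M$ may amplify its errors. The number of terms in that sum also grows exponentially with $N$. For real antibodies $\theta_{\min}$ is tiny, so the bounds do not explain the performance at $M=6$ reported in [2]. Theorem 6.1 shows that a guarantee at such sizes must use further structure of the prior. Finding that structure, and the optimal dependence on $N$, $y$ and $\epsilon$, are open problems.

## A Theoretical results

### A.1 Weights, likelihoods and counts

**Lemma A.1.** *Let $w$ be an integrable function of $X$, and let $q\propto p\,w_+$, with $q=p$ if $Ew_+=0$. Then*
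$$\|q-\pi_M\|_{\rm TV}\le E|w-W|/Z.$$
*If $w=E[T\mid X]$ for an integrable $T$, the right side is at most $E|T-L(\theta)|/Z$.*

*Proof.* If $Ew_+=0$, the bound is at least one. Otherwise
$$2\|q-\pi_M\|_{\rm TV}=E\Big|\frac{w_+}{Ew_+}-\frac WZ\Big|\le\frac{|Z-Ew_+|+E|w_+-W|}{Z}\le\frac{2E|w-W|}Z,$$
since $W\ge0$ and $EW=Z$. The last claim is Jensen's inequality. ∎

**Lemma A.2.** *Let $u,u'$ be nonzero real vectors.*

*(a) The function $z\mapsto\mathcal L(u+z)$ is holomorphic near the complex ball $|z|\le|u|/(12\lambda)$, and $|\mathcal L(u+z)|\le3\mathcal L(u)$ on that ball.*

*(b) $\mathcal L(u)\le\mathcal L(u')\exp(3\lambda|u-u'|/|u|)$.*

*Proof.* The derivative $(\log\psi)'(R)=R+\Phi'(R)/\Phi(R)$ is the mean of a $\mathcal N(R,1)$ variable conditioned to be positive. It is positive, increasing in $R$, and at most $1+\max\{R,0\}$.

(a) Use the integral defining $\mathcal L$, with the dot product extended bilinearly. Put $\eta=1/(12\lambda)$ and $R=u\cdot y/|u|$. On the ball,
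$$\operatorname{Re}\,(u+z)\cdot(u+z)\ge(1-3\eta)|u|^2,\qquad\operatorname{Re}\,(u+z)\cdot y\le|u|(R+\eta|y|).$$
So the integral converges uniformly near the ball. With $\beta=(1-3\eta)^{-1/2}\le1+2\eta$,
$$|\mathcal L(u+z)|\le\frac\beta{|u|}\psi\big(\beta(R+\eta|y|)\big)\le\frac{7}{6|u|}\psi(R+4\eta|y|).$$
Between $R$ and $R+4\eta|y|$, the function $\log\psi$ increases by at most $4\eta|y|(1+\frac43|y|)\le\frac{11}{18}$. Finally, $\frac76e^{11/18}<3$.

(b) Put $s=|u-u'|/|u|$. Then $|u'|/|u|\le e^s$, and the unit vectors along $u$ and $u'$ differ by at most $2s$. Hence
$$\log\frac{\mathcal L(u)}{\mathcal L(u')}\le\big(1+2|y|(1+|y|)\big)s\le3\lambda s.\qquad∎$$

For a clone with $\theta_{\min}>0$, define the deviance of the counts by
$$D=\sum_{n=1}^N\Big(K_n\log\frac{K_n}{M\theta_n}-K_n+M\theta_n\Big).$$
The inequality $\log a\ge2(1-a^{-1/2})$, applied to each summand, gives
$$D\ge\sum_n\big(\sqrt{K_n}-\sqrt{M\theta_n}\big)^2.\tag2$$

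We use the following theorem of Agrawal [1, Thm. I.3]. If $V$ is the relative entropy of the empirical distribution of $M$ i.i.d. draws with respect to their law on $N+1$ categories, then $Ee^{sMV}\le(1-s)^{-N}$ for $0\le s<1$. Pool the unmeasured sequences into one category. Adding its nonnegative summand to $D$ gives $MV$, so
$$E_Pe^{sD}\le(1-s)^{-N},\qquad0\le s<1.\tag3$$

### A.2 Divergence of the approximate posterior

*Proof of Proposition 4.1.* On the three sequences $(\hat X_1,\hat X_2,X_0)$, let $\Pi$ be uniform on the clones
$$\tfrac1{10}(1,2,7),\qquad\tfrac1{10}(2,1,7),\qquad\tfrac1{10}(6,3,1).$$
For a family with counts $(i,j,l)$, the difference $m_1-m_2$ is a positive multiple of
$$7^l(2^i-2^j)+3\cdot6^i3^j.$$
This integer is positive if $l=0$, and is not divisible by $7$ if $l\ge1$. Thus $L(m)$ is always finite, and $\tilde p_M$ is well defined.

The family made of $M$ copies of $X_0$ has probability at least $\frac23(0.7)^M$. For this family $m_1/m_2=1+1/(7^M+1)$, so $|u(m)|\le7^{-M}$. The normalizing constant therefore satisfies
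$$\tilde Z_M=EL(m)\ge\tfrac23\psi(-|y|)\,(4.9)^M\to\infty.$$

Let $A_M=\{|u(m)|\ge1/4\}$. By martingale convergence and the law of large numbers, $m\to\theta$ almost surely. Hence $p(A_M)\to1$. Since $L(\theta)$ is bounded, also $\pi_M(A_M)\to1$. But $\tilde p_M(A_M)\le4\psi(|y|)/\tilde Z_M\to0$. ∎

### A.3 Rate of the capped posterior

*Proof of Proposition 4.2.* **Upper bound.** Constants depend only on $N,y,\epsilon$. Put
$$\Delta_n=\frac{\theta_n}{m_n}-1,\qquad h^2=\sum_n\big(\sqrt{\theta_n/m_n}-1\big)^2\ge\frac{|\Delta|^2}{4+2|\Delta|}.$$
We claim that
$$|\min\{L(m),B\}-W|\le C\,E[h^2\mid X].\tag4$$

Suppose first that $|u(m)|\ge\epsilon/2$. By Lemma A.2(a), the map $\Delta\mapsto\mathcal L(u(m)+H\log(1+\Delta))$ and its first two derivatives are bounded by $C$ on a ball $|\Delta|\le c$. Let $g$ be its gradient at zero. Using Taylor's theorem inside the ball and $L(\theta)\le B$ outside it, we obtain
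$$|L(\theta)-L(m)-g\cdot\Delta|\le C\min\{|\Delta|,|\Delta|^2\}\le C'h^2.$$
Now $E[\Delta\mid X]=0$, and capping at $B$ cannot increase the distance to $W\le B$. This proves (4) in the first case. If $|u(m)|<\epsilon/2$, then $h\ge c$ almost surely, while the left side of (4) is at most $B$. So (4) holds in both cases.

For any positive function $a$ of $X$, minimizing a quadratic in $a^{-1/2}$ gives
$$E\big[(\sqrt{\theta_n/a}-1)^2\mid X\big]\ge1-\frac{E[\sqrt{\theta_n}\mid X]^2}{m_n}\ge1-\frac{E[\sqrt{\theta_n}\mid X]}{\sqrt{m_n}}=\tfrac12E\big[(\sqrt{\theta_n/m_n}-1)^2\mid X\big].$$
Choose $a=(K_n+1)/(M+1)$. Then $E_P[\theta_n/a]=1-(1-\theta_n)^{M+1}\le1$. By Jensen's inequality,
$$E_P\sqrt{\theta_n/a}\ge\sqrt{\frac{(M+1)\theta_n}{M\theta_n+1}}\ge\frac{M\theta_n}{M\theta_n+1}.$$
Hence $Eh^2\le4\sum_nE(1+M\theta_n)^{-1}$. Combine this with (4) and Lemma A.1.

**Lower bound.** On $(\hat X_1,\hat X_2,X_0)$ take $P=(\frac12,\frac\beta2,\frac{1-\beta}2)$, with $\beta$ uniform on $[\frac14,\frac12]$. Both $|u(\theta)|$ and $|u(m)|$ exceed $1/4$, so the cap is inactive. Rescale $L$ to equal $f(\beta)=1/\log(1/\beta)$, and put $w=f(E[\beta\mid X])$.

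Given counts $(i,j,l)$, the law of $\beta$ is $\mathrm{Beta}(j+1,l+1)$ restricted to $[\frac14,\frac12]$. Almost surely the true $\beta$ is interior, $j/M\to\beta/2$ and $l/M\to(1-\beta)/2$. The restriction then removes exponentially little mass. Consequently $M\operatorname{Var}(\beta\mid X)\to2\beta(1-\beta)$, and the third absolute central moment is $O(M^{-3/2})$. Taylor's theorem gives
$$M(W-w)\to\beta(1-\beta)f''(\beta)\quad\text{almost surely}.$$
With $c_M=M(1/Z-1/Ew)$, we have
$$2M\|\tilde p_M-\pi_M\|_{\rm TV}=E\big|M(W-w)/Z+c_Mw\big|.$$
Take a subsequence that realizes the lower limit and along which $c_M\to c_\infty\in[-\infty,\infty]$. By Fatou's lemma, the lower limit is at least
$$E\big|\beta(1-\beta)f''(\beta)/Z+c_\infty f(\beta)\big|.$$
This is positive because the continuous function
$$\frac{\beta(1-\beta)f''(\beta)}{f(\beta)}=\frac{(1-\beta)(2+\log\beta)}{\beta\log^2\beta}$$
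is not constant. ∎

### A.4 Convergence of the deletion posterior

The following deterministic bounds hold for all counts, including those for which the Taylor series diverges at the true $\theta$.

**Lemma A.3.** *If $\theta_{\min}>0$ and $u\ne0$, then for every vector of counts $K$,*
$$|T_K(\theta)-L(\theta)|\le7L(\theta)\,e^{D/4-r},\tag5$$
$$r\ge\frac{M\gamma}{2^{18}\lambda^2}-\frac D4-N.\tag6$$

*Proof.* When $\kappa\ge1$, put $\ell_n=\log(K_n/(M\theta_n))$, $t=|\ell|$ and $\xi_n=e^{\ell_n}-1$. The $n$th summand of $D$ is $K_n(e^{-\ell_n}-1+\ell_n)$, and $e^{-a}-1+a\ge a^2/(2+|a|)$ for all real $a$. Therefore
$$D\ge\frac{\kappa t^2}{2+t},\qquad|\hat u-u|\le t,\qquad|\xi|\le te^t.\tag7$$

**Proof of (5).** The claim is immediate if $r=0$, so let $r\ge1$. Write $\hat L=\mathcal L(\hat u)$. For complex $|\zeta|\le\rho\le1/24$ we have
$$|H\log(1+\zeta)|\le2\rho\le|\hat u|/(12\lambda).$$
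By Lemma A.2(a), $G$ is holomorphic and bounded by $3\hat L$ on this ball. Apply Cauchy's estimate on the complex line through $\xi$. The homogeneous Taylor term of degree $j$ has modulus at most $3\hat L(z/2)^j$ at $\xi$, where $z=2|\xi|/\rho$.

If $z\le1$, the series converges to $L(\theta)$, and its terms of degree at least $r$ sum to at most $6\hat Lz^r$ in modulus. If $z>1$, then $|T_K(\theta)|\le6\hat Lz^r$ and $L(\theta)\le L(\theta)z^r$. In both cases
$$|T_K(\theta)-L(\theta)|\le(6\hat L+L(\theta))\,z^r.$$

Put $s=t/\rho$, so that $t\le s/24$. Lemma A.2(b) and (7) give $\hat L\le L(\theta)e^{s/8}$ and $z\le2se^{s/24}$. Since $r\ge1$,
$$|T_K(\theta)-L(\theta)|\le7L(\theta)\big(2se^{s/6}\big)^r.$$
Also $\kappa\rho^2\ge128r$, so (7) gives $D/4\ge32rs^2/(2+s/24)$. It remains to check that for $s>0$,
$$1+\log(2s)+\frac s6\le\frac{32s^2}{2+s/24}.$$
For $s\le1/6$ the left side is negative. For $s>1/6$ the left side is at most $13s/6$, and the right side is at least $32s/(12+1/24)>13s/6$.

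**Proof of (6).** Taking an index with $K_n=\kappa$ in (2) gives $\sqrt{M\theta_{\min}}\le\sqrt\kappa+\sqrt D$. When $\kappa\ge1$, (7) gives
$$\min\{1,|u|\}\le\hat v+\min\{1,t\},\qquad\kappa\min\{1,t\}^2\le3D.$$
Thus $\sqrt{M\gamma}\le\sqrt\kappa\,\hat v+(1+\sqrt3)\sqrt D$. This also holds when $\kappa=0$. Squaring yields $M\gamma\le2\kappa\hat v^2+15D$. By the definition of $r$,
$$r+N\ge\frac{\kappa\rho^2}{128}\ge\frac{2\kappa\hat v^2}{2^{18}\lambda^2}\ge\frac{M\gamma}{2^{18}\lambda^2}-\frac D4.\qquad∎$$

*Proof of Theorem 5.1.* If some $\theta_n=0$, then $K_n=0$ almost surely and $T_K=L=0$. Clones with $\theta_{\min}>0$ and $u=0$ have prior probability zero, because $Z<\infty$. For every other clone, (5), (6) and (3) give
$$E_P|T_K-L|\le7L\,e^{N-M\gamma/(2^{18}\lambda^2)}\,E_Pe^{D/2}\le7L\,e^{2N-M\gamma/(2^{18}\lambda^2)}.$$
Also, either $r=0$ and the error equals $L$, or $r\ge N$. So (5) and (3) give
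$$E_P|T_K-L|\le L\big(1+7e^{-N}(4/3)^N\big)\le7L.$$
In particular, $T_K(\theta)$ is integrable. Integrate the smaller of the two bounds against $\Pi$ and apply Lemma A.1. This gives the stated inequality. Since $\gamma>0$ almost surely under $\pi$, the limit follows by dominated convergence. ∎

**The two variants.** The proof of (5) uses only that $r$ is an integer with $0\le r\le\kappa\rho^2/128$. So wherever the order is reduced to $r_0$, the error is at most $7Le^{D/4-r_0}$, and (3) gives the stated extra term.

If sequences are measured up to $J$ times, divide $\kappa$, $\gamma$ and $D$ by $J$. Then $D\le MV$ still holds, where $V$ is formed from the distinct categories, so (3) is preserved. The inequalities (7) and $M\gamma\le2\kappa\hat v^2+15D$ are invariant under this scaling. Fewer than $\min_nK_n$ sequences are deleted in total, so (1) still applies.

### A.5 Lower bound for every context length

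*Proof of the lower bound in Theorem 6.1.* We build two priors with the same law of $X_{1:M+k}$ and different posteriors. Set
$$b=8N\delta+\frac{k}{8(M+k)}\le\frac14,\qquad h=\frac b{4\delta}\ge4,\qquad t=M-\lfloor2Mb\rfloor\ge1,\qquad d=M+k-t.$$

**Matching moments.** We use Chebyshev's formula [18, §2.11]: for $a>1$, the best uniform approximation of $1/(a+z)$ on $[-1,1]$ by polynomials of degree at most $d$ has error $(a-\sqrt{a^2-1})^d/(a^2-1)$. Take $a=1+4/h\le2$ and rescale. The corresponding error for $1/(z-1)$ on $I=[5,5+2h]$ is
$$e_d=\frac{e^{-d\operatorname{arccosh}a}}{4(a+1)}\ge\frac1{12}e^{-d\sqrt{8/h}}.$$

Take $d+2$ alternation points of the best approximation on $I$. The divided difference at these points has alternating coefficients that sum to zero. It is therefore a multiple of $\mu_0-\mu_1$, where $\mu_0,\mu_1$ are probability measures on alternate points. These measures agree on polynomials of degree at most $d$, and their integrals of $1/(z-1)$ differ by $2e_d$.

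Cauchy's formula on the plane slit along the negative axis gives the classical representation
$$\frac1{\log z}=\frac1{z-1}+\int_0^\infty\frac{ds}{(z+s)(\pi^2+\log^2s)}.$$
For every $s\ge-1$, our divided difference of $1/(z+s)$ has sign $(-1)^{d+1}$. So the integrals of $1/\log z$ under $\mu_0$ and $\mu_1$ differ by at least $2e_d$.

Let $\nu_i$ be the equal mixture of $\mu_i$ and the point mass at $5$, and put $f_i=\int d\nu_i(z)/\log z$. Then $|f_0-f_1|\ge e_d$ and $f_i\le1/\log5$, so
$$\frac{|f_0-f_1|}{f_0+f_1}\ge\frac{e_d\log5}2\ge\frac1{15}e^{-d\sqrt{8/h}}.\tag8$$

**The two priors.** Choose a prime $Q>2M^2$. Choose an unmeasured *filler* sequence, equal to $X_0$ if $X_0$ is unmeasured. Label further unmeasured sequences, called *shares*, by the pairs in $(\mathbb F_Q\setminus\{0\})\times\mathbb F_Q$.

Draw a uniform bit $S$. Given $S$, draw a uniform polynomial $g$ over $\mathbb F_Q$ of degree below $t$ with $g(0)=S$. Given $(S,g)$, draw $z\sim\nu_S$ under $\Pi_0$, and $z\sim\nu_{1-S}$ under $\Pi_1$. The clone then assigns:

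- masses $\theta=(\delta z,\delta,\dots,\delta)$ to the measured sequences;
- mass $b-\sum_n\theta_n$ to the filler;
- mass $(1-b)/(Q-1)$ to each share $(j,g(j))$, $j\ne0$.

The filler mass is positive because $\sum_n\theta_n\le(N+4)\delta+b/2<b$. The vector $u$ has a fixed direction and length $\sqrt{1-1/N}\,\log z$. This length is at least $1$, and it is at most $2$ when $z=5$. So both priors belong to $\mathcal P_\delta$, and $L$ is a fixed multiple of $1/\log z$.

**The models agree on $M+k$ sequences.** The probability of a given list of $M+k$ sequences under $\Pi_0$ has the form
$$\tfrac12A_0\int R\,d\nu_0+\tfrac12A_1\int R\,d\nu_1.$$
Here $A_s$ is the expected product of the masses of its shares given $S=s$. The polynomial $R(z)$ is the product of the masses of its other entries. Under $\Pi_1$, the measures $\nu_0$ and $\nu_1$ are exchanged.

If the list has fewer than $t$ shares, then $A_0=A_1$, because the values of $g$ at fewer than $t$ nonzero points are independent of $g(0)$. Otherwise $R$ has degree at most $M+k-t=d$, and the two integrals are equal. In both cases the two priors give the list the same probability.

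**The posteriors differ.** Let $\alpha$ be the probability that $X_{1:M}$ contains at least $t$ distinct shares. It is the same for every clone above. By Markov's inequality, more than $2Mb$ entries are non-shares with probability at most $1/2$. Some share is repeated with probability at most $\binom M2/(Q-1)\le1/4$. Hence $\alpha\ge1/4$.

Any $t$ distinct shares determine $g$, and so determine $S$. Consider the event that $X_{1:M}$ contains $t$ distinct shares and that they decode to $S=0$. Its posterior probability is $\alpha f_0/(f_0+f_1)$ under $\Pi_0$, and $\alpha f_1/(f_0+f_1)$ under $\Pi_1$. A procedure returns the same answer for both priors. By (8) and the triangle inequality,
$$\mathcal E(M,k,\delta)\ge\tfrac1{120}e^{-d\sqrt{8/h}}.$$

Finally, $d\le2Mb+k\le10(M+k)b$. Using $\sqrt{N\delta}\le1/8$,
$$\begin{aligned}d\sqrt{8/h}&\le10(M+k)\sqrt{32\delta b}\\&\le160\sqrt N(M+k)\delta+20\sqrt{\delta k(M+k)}\\&\le160\sqrt NM\delta+40\sqrt{\delta k(M+k)}\ \le\ 160\sqrt N\,\Lambda.\qquad∎\end{aligned}$$

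### A.6 Upper bound for every context length

Constants in this section depend only on $N,y,\epsilon$. Let $\Omega=\{\theta:\theta_{\min}\ge\delta,\ |u(\theta)|\ge\epsilon\}$, and recall that $L\le B$ on $\Omega$. We use three classical facts [5, 18]:

- **Jackson–Favard inequality.** A smooth $2\pi$-periodic function $g$ is within $\frac\pi2l^{-j}\|g^{(j)}\|_\infty$ of a trigonometric polynomial of degree below $l$, for all integers $j,l\ge1$.
- **De la Vallée Poussin means.** The operator $V_l$ has norm at most $3$ in the supremum norm and preserves evenness. It reproduces trigonometric polynomials of degree at most $l$, and its output has degree below $2l$.
- **Chebyshev's growth bound.** For $0<s\le1$, a polynomial of degree at most $k$ that is bounded by $1$ on $[0,s]$ has modulus at most $(4/s)^k$ at $1$.

**Lemma A.4.** *Let $\mathcal B=\prod_n[a_n,a_n']\subset[0,1]^N$ satisfy $0<\sqrt{a'_n}-\sqrt{a_n}\le\omega$ for all $n$, where $\omega\ge\sqrt\delta$. There is a polynomial $T$ of total degree at most $k$ such that $|T|\le C$ on $\mathcal B$ and*
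$$|T-L|\le Ce^{-ck\sqrt\delta/\omega}\quad\text{on }\mathcal B\cap\Omega.$$

*Proof.* Parametrize the box by the torus through $\theta_n(\phi)=a_n+(a_n'-a_n)\sin^2(\phi_n/2)$. Let $\mathcal S$ be the preimage of $\Omega$. For $\phi\in\mathcal S$, the ratio $R_n=(a_n'-a_n)/\theta_n(\phi)$ satisfies
$$R_n\sin^2(\phi_n/2)\le1,\qquad R_n\le(1+\omega/\sqrt\delta)^2\le4\omega^2/\delta.$$
For complex $\zeta$ with all $|\zeta_n|\le1$, Taylor's theorem therefore gives
$$\Big|\frac{\theta_n(\phi+\zeta)}{\theta_n(\phi)}-1\Big|\le C\big(\sqrt{R_n}\,|\zeta_n|+R_n|\zeta_n|^2\big).$$
Take $\tau=c\sqrt\delta/\omega$ with $c$ small. On the polydisc of radius $3\tau$ around any point of $\mathcal S$, the vector $u$ moves by at most $\epsilon/(12\lambda)$. By Lemma A.2(a), $L\circ\theta$ is holomorphic there and bounded by $3B$. Cauchy's estimate gives $|\partial_n^i(L\circ\theta)|\le3B\,i!\,\tau^{-i}$ at real points within sup-distance $2\tau$ of $\mathcal S$.

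Let $l=\lfloor k/(2N)\rfloor$ and $j=\lfloor l\tau/(3e)\rfloor$. If $j=0$, then $k\tau\le C$, and $T=0$ suffices.

Otherwise we use the standard cutoff construction of [9, §1.4]. Convolve the indicator of the $\tau$-neighbourhood of $\mathcal S$ with $j$ uniform densities on $[-\tau/(2j),\tau/(2j)]^N$. Convolve once more with a smooth density that is even in each coordinate and supported in $(-\tau/2,\tau/2)^N$. The result $\chi$ equals $1$ on $\mathcal S$, is supported at distance less than $2\tau$ from $\mathcal S$, and satisfies $|\partial_n^i\chi|\le(2j/\tau)^i$ for $0\le i\le j$.

Thus $g=\chi\cdot(L\circ\theta)$, extended by zero, is smooth, even in each coordinate, and bounded by $3B$. Leibniz's rule gives $|\partial_n^jg|\le3B(3j/\tau)^j$. Apply $V_l$ in each coordinate. The output is bounded by $3^{N+1}B$. Telescoping over the coordinates and using the Jackson–Favard inequality, its distance from $g$ is at most
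$$C\big(3j/(l\tau)\big)^j\le Ce^{-j}\le C'e^{-c'k\tau}.$$
By evenness, the output is a polynomial in the $\cos\phi_n$, and hence in $\theta$. Its total degree is at most $2Nl\le k$. ∎

*Proof of the upper bound in Theorem 6.1.* If $k\le M\delta$, then $\Lambda\le3M\delta$. The bound follows from Theorem 5.1, since $\gamma\ge\delta\epsilon^2$.

Now let $k>M\delta$, and put $\beta=k/(M+k)\ge\delta/2$. Then
$$\Lambda\le2k\sqrt{\delta/\beta}\le3k.\tag9$$
With $\hat\theta=K/M$, define
$$z(\theta)=\max_n\frac{\big|\sqrt{\theta_n}-\sqrt{\hat\theta_n}\big|}{4\sqrt\beta},\qquad\mathcal B_K=\{\theta\in[0,1]^N:z(\theta)\le1\}.$$
Let $U_K$ be the polynomial from Lemma A.4 for this box, with $\omega=8\sqrt\beta$. Use the weight $w=E[U_K(\theta)\mid X]$. It needs only context $M+k$, because $p(x)E[\theta^\alpha\mid X=x]$ is the probability of $x$ with $\alpha_n$ copies of each $\hat X_n$ appended.

Fix a clone with $\theta\in\Omega$, and write $z=z(\theta)$. If $z\le1$, Lemma A.4 and (9) give $|U_K(\theta)-L(\theta)|\le Ce^{-c\Lambda}$.

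If $z>1$, then $4\sqrt\beta<1$, so $k<M$ and $M\beta\ge k/2$. By (2),
$$D\ge16M\beta z^2\ge8kz^2.$$
The function $z(\cdot)^2$ is convex and vanishes at $\hat\theta$. So $\hat\theta+s(\theta-\hat\theta)\in\mathcal B_K$ for $0\le s\le z^{-2}$. Chebyshev's growth bound along this line gives
$$|U_K(\theta)-L(\theta)|\le C(4z^2)^k\le Ce^{2kz^2}\le Ce^{D/2-2k}.$$

Combining the two cases with (3) and (9), we get $E_P|U_K-L|\le Ce^{-c\Lambda}$. Every prior in $\mathcal P_\delta$ has $Z\ge\psi(-|y|)/4$, so Lemma A.1 completes the proof. ∎
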